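# Global Methods for Diagonally Dominant Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We propose a continuation method for complementarity problems whose Jacobian matrices are row diagonally dominant with nonnegative diagonal, and whose second derivatives satisfy a concordance condition with constant $\omega$. For affine problems $\omega=0$. The method is given a starting point, a bound $R$ on the distance in the maximum norm from this point to some solution, and a bound on the Jacobian matrix. It reduces the natural residual to $\varepsilon R$ by solving $O(L(L+\omega R))$ systems of linear equations, where $L=O(\log((1+\omega R)/\varepsilon))$. This bound does not depend on the dimension, and it requires no symmetry, nonsingularity, or strict complementarity.

A linear complementarity problem defined by an H-matrix with positive diagonal is solved to relative accuracy $\varepsilon$ with $O(\log\kappa\,\log(\kappa/\varepsilon))$ linear systems, where $\kappa$ is a condition number of the comparison matrix. The earlier bounds known to us grow as a power of the dimension or of $\kappa$, even for symmetric M-matrices. For diagonally dominant linear problems we also obtain nearly linear expected time and, in the symmetric case, polylogarithmic parallel depth.

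## 1 Introduction

Models of market equilibrium, optimal stopping, and free boundaries lead to the nonlinear complementarity problem

$$x\ge 0,\qquad f(x)\ge 0,\qquad x^Tf(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R^n$. Moré [16] gave a method for (1.1) that can be started at any nonnegative point and whose subproblems are systems of linear equations. His regularity condition holds, in particular, if $f'(x)$ is positive definite, an M-matrix, or an H-matrix with positive diagonal. His analysis does not say how many linear systems are needed. We show that for linear problems in the last two classes, and for a large family of nonlinear problems, this number can be bounded independently of $n$, with only a polylogarithmic dependence on the conditioning.

Bounds for linear problems have come from three approaches. Pivoting methods need $O(n)$ systems for M-matrices (Chandrasekaran [3]) and for H-matrices with positive diagonal (Pang and Chandrasekaran [19]). Bokanowski, Maroso, and Zidani [2] prove a bound of the same order for the nonsmooth Newton method on obstacle problems.

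Interior point methods halve the complementarity gap of a monotone problem with $O(\sqrt n)$ systems (Kojima, Mizuno, and Yoshise [14]). For sufficient matrices the bounds also contain a power of the handicap; see Ma, Végh, and Vladu [15]. The result closest to ours is due to Vladu [22], who replaced $\sqrt n$ by $n^{1/3}$ for symmetric M-matrices.

Fixed point iterations have bounds that do not involve $n$, but that are proportional to a condition number. Algorithms for general contractions in the maximum norm, such as that of Chen, Li, and Yannakakis [6], avoid this factor, but their query bounds grow as a power of $n$.

We study a problem that is more general than (1.1). Let $\psi_i:\mathbb R\to[-\infty,+\infty]$ be nondecreasing and not identically $+\infty$ or $-\infty$, and set $\Phi_i(t)=[\psi_i(t-),\psi_i(t+)]\cap\mathbb R$. The problem is to find $x$ such that

$$-f_i(x)\in\Phi_i(x_i),\qquad 1\le i\le n. \tag{1.2}$$

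The *bound-constrained* problem is the case where $\psi_i$ is zero on an interval $[l_i,u_i]$, is $-\infty$ to its left, and is $+\infty$ to its right. The interval $[0,+\infty)$ gives (1.1). For $K>0$ the natural residual of (1.2) is

$$\rho_K(x)=\left\|x-(I+\Phi/K)^{-1}\big(x-f(x)/K\big)\right\|_\infty .$$

For (1.1) this is $\|\min(x,f(x)/K)\|_\infty$.

Our main result, Theorem 5.4, assumes that $f$ is $\omega$-concordant on $\mathbb R^n$. This means that $f'(x)$ is row diagonally dominant with nonnegative diagonal, and that the second derivative of $f_i$ is bounded by $\omega$ times a quadratic form determined by row $i$ of $f'(x)$. We also assume that (1.2) has a solution within distance $R$ of the starting point, and that $\|f'\|_\infty\le K$ within distance $3R$. For $0<\varepsilon\le\frac12$ we then find $x$ with $\rho_K(x)\le\varepsilon R$ by solving at most

$$400\,L\,(L+\omega R),\qquad L=2\log\frac{384(1+\omega R)}{\varepsilon^2}, \tag{1.3}$$

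linear systems. The matrix of each system is the sum of a Jacobian matrix of $f$ and a positive diagonal matrix. For affine $f$, the bound is $O(\log^2(1/\varepsilon))$ with an absolute constant.

The ingredients of the method are familiar. We smooth by convolution with the logistic density, as in Chen and Mangasarian [4]; on a bound constraint the effect is that of an exponential penalty (Cominetti and Dussault [10]). We also add a Tikhonov term, as Facchinei and Kanzow [11] do for $P_0$-functions. Keith and Surowiec [13] report mesh-independent iteration counts for a related entropy method on obstacle problems.

The contribution lies in the analysis, which is carried out in a local norm defined by the comparison matrix of the Jacobian. Its plan follows the self-concordance theory of Nesterov and Nemirovskii [18]. For gradients of convex functions, conditions related to ours were used by Bach [1] and, in the maximum norm, by Cohen, Mądry, Tsipras, and Vladu [9], whose subproblems are bound-constrained quadratic programs. Our mappings need not be gradients, and they need not be monotone.

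Section 2 introduces the local norm and proves an energy inequality. In Section 3 we show that the region of quadratic convergence of Newton's method, measured in this norm, depends only on $\omega$. Section 4 gives conditions that guarantee concordance. The method and the bound (1.3) are in Section 5. Section 6 treats H-matrices, arithmetic cost, and exchange economies.

From now on $\|\cdot\|$ is the maximum norm or the matrix norm that it induces, and $\mathbf 1$ is the vector of ones. Inequalities, absolute values, products, and square roots of vectors are taken componentwise. Logarithms are natural.

## 2 Diagonal Dominance

The *margins* of a matrix $A\in\mathbb R^{n\times n}$ are the numbers

$$m_i(A)=a_{ii}-\sum_{j\ne i}|a_{ij}|.$$

We call $A$ *dominant* if its margins are nonnegative, and *strictly dominant* if they are positive. The comparison matrix $\langle A\rangle$ has diagonal entries $a_{ii}$ and off-diagonal entries $-|a_{ij}|$, so that $\langle A\rangle\mathbf 1=m(A)$. If $A$ is strictly dominant, the Neumann series shows that $\langle A\rangle^{-1}$ exists and is nonnegative. Hence

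$$\|r\|_A=\big\|\langle A\rangle^{-1}|r|\big\|$$

defines a norm, and $|r|\le|r'|$ implies $\|r\|_A\le\|r'\|_A$.

**Lemma 2.1** *If $A$ is strictly dominant, then for all vectors $r,s$ and all vectors $a,b\ge0$,*

$$\|s\|\le\|As\|_A,\qquad \|r\|_A\le\max_i\frac{|r_i|}{m_i(A)},\qquad \big\|\sqrt{ab}\,\big\|_A^2\le\|a\|_A\|b\|_A. \tag{2.1}$$

*If $B$ is dominant and $D,D_+$ are positive diagonal matrices with $D\le2D_+$, then*

$$\|r\|_{B+D_+}\le2\|r\|_{B+D}. \tag{2.2}$$

**Proof.** The first inequality in (2.1) follows from $\langle A\rangle|s|\le|As|$, and the second from $\langle A\rangle^{-1}m(A)=\mathbf 1$. The third is the Cauchy–Schwarz inequality for each row of $\langle A\rangle^{-1}$.

For (2.2), let $v=\langle B+D\rangle^{-1}|r|$. Since $v\ge0$ and $D_+\mathbf 1\le\langle B+D_+\rangle\mathbf 1$,

$$|r|=\langle B+D_+\rangle v+(D-D_+)v\le\langle B+D_+\rangle\big(v+\|v\|\mathbf 1\big).$$

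Multiplication by $\langle B+D_+\rangle^{-1}$ gives the result. ■

Let $\tau_{ij}\in\{-1,1\}$ be the sign of $a_{ij}$, with either choice if $a_{ij}=0$. We associate with row $i$ of a dominant matrix the positive semidefinite quadratic form

$$\Gamma_A(s)_i=m_i(A)\,s_i^2+\sum_{j\ne i}|a_{ij}|\,(s_i+\tau_{ij}s_j)^2.$$

The next result bounds these forms without reference to the order or the condition number of $A$.

**Theorem 2.2** *If $A$ is strictly dominant, then $\|\Gamma_A(s)\|_A\le2\|As\|_A^2$ for all $s\in\mathbb R^n$.*

**Proof.** Expanding the squares, we find that

$$\Gamma_A(s)_i=a_{ii}s_i^2+2\sum_{j\ne i}a_{ij}s_is_j+\sum_{j\neq i}|a_{ij}|s_j^2=2s_i[As]_i-[\langle A\rangle s^2]_i .$$

Therefore

$$0\le\langle A\rangle^{-1}\Gamma_A(s)\le2\|s\|\,\langle A\rangle^{-1}|As|-s^2 ,$$

and the first inequality in (2.1) completes the proof. ■

When $-A$ generates a Markov chain with killing, $\langle A\rangle^{-1}\Gamma_A(s)$ is an expected quadratic variation. Theorem 2.2 and Lemma 3.2 below are thus matrix analogues of the energy estimates for BMO martingales and of their stability under a change of measure; see Kazamaki [12]. Tevzadze [21] used estimates of this type to solve quadratic backward stochastic equations with small data.

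We also need a form of the maximum principle. It shows that the mappings in this paper are $P_0$-functions in the sense of Moré and Rheinboldt [17].

**Lemma 2.3** *Let $f:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, with $f'(x)$ dominant for all $x$. If $|x_i-y_i|=\|x-y\|$, then $(x_i-y_i)[f_i(x)-f_i(y)]\ge0$.*

**Proof.** If $A$ is dominant and $|s_i|=\|s\|$, then $s_i[As]_i\ge m_i(A)s_i^2\ge0$. Integrate this inequality along the segment from $y$ to $x$. ■

## 3 Concordance

Theorem 2.2 suggests that the curvature of a mapping should be compared with the forms $\Gamma$.

**Definition 3.1** *A twice continuously differentiable mapping $f:\mathbb R^n\to\mathbb R^n$ is $\omega$-concordant if, for all $x$ and $s$, the matrix $f'(x)$ is dominant and*

$$\big|f''(x)[s,s]\big|\le\omega\,\Gamma_{f'(x)}(s). \tag{3.1}$$

Polarization and the parallelogram law give $|f''(x)[s,u]|\le\frac\omega2(\Gamma_{f'(x)}(s)+\Gamma_{f'(x)}(u))$. If we replace $(s,u)$ by $(\alpha s,u/\alpha)$ and take the infimum over $\alpha>0$ in each component, we obtain

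$$\big|f''(x)[s,u]\big|\le\omega\sqrt{\Gamma_{f'(x)}(s)\,\Gamma_{f'(x)}(u)}. \tag{3.2}$$

In the rest of this section $H$ is an $\omega$-concordant mapping such that $H'(x)$ is strictly dominant for all $x$. We write $\|r\|_x$ for $\|r\|_{H'(x)}$. The first step is to control the variation of this norm.

**Lemma 3.2** *Let $x,s,r\in\mathbb R^n$, and set $A(t)=H'(x+ts)$ and $v(t)=\langle A(t)\rangle^{-1}|r|$. Then $v$ is continuously differentiable, and*

$$\|v'(t)\|\le2\omega\,\|A(t)s\|_{A(t)}\,\|v(t)\|.$$

**Proof.** We omit the argument $t$. Note that $A'u=H''[s,u]$. If $u$ is the $j$th unit vector and $j\ne i$, then $\Gamma_A(u)_i=|a_{ij}|$, so (3.2) shows that $a'_{ij}=0$ whenever $a_{ij}=0$. Thus $|a_{ij}|$ is continuously differentiable with derivative $\tau_{ij}a_{ij}'$. It follows that $v$ is continuously differentiable and

$$v'=-\langle A\rangle^{-1}\langle A\rangle'v.$$

Fix $i$, and define $u$ by $u_i=v_i$ and $u_j=-\tau_{ij}v_j$ for $j\ne i$. Then $[\langle A\rangle'v]_i=[A'u]_i$ and $\Gamma_A(u)_i=\Gamma_{\langle A\rangle}(v)_i$. Since $i$ is arbitrary, (3.2) yields

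$$|\langle A\rangle'v|\le\omega\sqrt{\Gamma_A(s)\,\Gamma_{\langle A\rangle}(v)}.$$

The matrices $A$ and $\langle A\rangle$ define the same norm. Theorem 2.2, applied to each of them, gives

$$\|\Gamma_A(s)\|_A\le2\|As\|_A^2,\qquad\|\Gamma_{\langle A\rangle}(v)\|_A\le2\|r\|_A^2=2\|v\|^2 .$$

Since $\|v'\|\le\|\langle A\rangle'v\|_A$, the result follows from the third inequality in (2.1). ■

**Theorem 3.3** *Let $\nu=\|H'(x)s\|_x$, and assume that $\omega\nu\le\frac1{16}$. Then*

$$\|H(x+s)\|_{x+s}\le\tfrac43\,\|H(x)+H'(x)s\|_x+6\,\omega\nu^2 .$$

**Proof.** We may assume that $s\ne0$. Let $x_t=x+ts$ and $\nu(t)=\|H'(x_t)s\|_{x_t}$. Suppose that $\nu(t)\le2\nu$ on an interval $[0,T]$ with $T\le1$. Lemma 3.2 gives $\|v'\|\le\frac14\|v\|$ on this interval, and Gronwall's inequality shows that

$$\|r\|_{x_t}\le e^{1/4}\|r\|_{x_\theta},\qquad 0\le\theta\le t\le T, \tag{3.3}$$

for every $r$. Moreover, (3.1) and Theorem 2.2 imply that

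$$\big\|H''(x_\theta)[s,s]\big\|_{x_\theta}\le2\omega\,\nu(\theta)^2\le8\omega\nu^2,\qquad0\le\theta\le T. \tag{3.4}$$

Since $H'(x_t)s=H'(x)s+\int_0^tH''(x_\theta)[s,s]\,d\theta$, we conclude that

$$\nu(t)\le e^{1/4}(\nu+8\omega\nu^2)\le\tfrac32e^{1/4}\nu<2\nu,\qquad 0\le t\le T.$$

The function $\nu(\cdot)$ is continuous and $\nu(0)=\nu$, so it cannot reach $2\nu$ on $[0,1]$. Hence (3.3) and (3.4) hold with $T=1$. We apply them to

$$H(x+s)=H(x)+H'(x)s+\int_0^1(1-\theta)H''(x_\theta)[s,s]\,d\theta ,$$

and use $e^{1/4}\le\frac43$. ■

**Corollary 3.4** *If $\omega\|H(x)\|_x\le\frac1{16}$, then $H$ has a zero $\bar x$ with $\|\bar x-x\|\le2\|H(x)\|_x$.*

**Proof.** Let $\{x_k\}$ be the Newton sequence started at $x$, and let $\nu_k=\|H(x_k)\|_{x_k}$. Theorem 3.3 shows by induction that $\nu_{k+1}\le\frac38\nu_k$, while (2.1) gives $\|x_{k+1}-x_k\|\le\nu_k$. Thus $\{x_k\}$ has a limit $\bar x$ within $\frac85\nu_0$ of $x$, and $\|H(\bar x)\|_{\bar x}=0$ by continuity. ■

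The usual Kantorovich condition involves a bound on $\|H'(x)^{-1}\|$. No such bound appears here. This is what allows us to reduce the Tikhonov parameter geometrically in Section 5.

## 4 Concordance Conditions

An affine mapping with a dominant matrix is $0$-concordant. The following result covers separable perturbations and nonlinear networks.

**Theorem 4.1** *Let $\mathcal G_\omega$ be the set of twice continuously differentiable functions $a:\mathbb R\to\mathbb R$ with $a'\ge0$ and $|a''|\le\omega a'$.*

*(a) If $f$ is $\omega$-concordant and $a_i\in\mathcal G_\omega$, then the mapping with components $f_i(x)+a_i(x_i)$ is $\omega$-concordant.*

*(b) If $a_{ij}\in\mathcal G_\omega$ and $\tau_{ij}\in\{-1,1\}$, then the mapping with components $\sum_{j\ne i}a_{ij}(x_i+\tau_{ij}x_j)$ is $\omega$-concordant.*

**Proof.** In (a), the $i$th margin increases by $a_i'$. The $i$th form therefore increases by $a_i's_i^2$, while the second derivative changes by $a_i''s_i^2$. In (b) the margins vanish, the $i$th form is $\sum_ja_{ij}'(s_i+\tau_{ij}s_j)^2$, and the second derivative is $\sum_ja_{ij}''(s_i+\tau_{ij}s_j)^2$. ■

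No relation between $a_{ij}$ and $a_{ji}$ is required in (b).

A second family of examples comes from nested means. We say that a twice continuously differentiable function $T:\mathbb R^n\to\mathbb R$ is an *$\omega$-mean* if at each point the gradient $p=\nabla T$ is a probability vector and

$$|T''[s,s]|\le\omega\big(p^Ts^2-(p^Ts)^2\big).$$

The expression in parentheses is the variance of $s$ under $p$. An affine function whose gradient is a probability vector is a $0$-mean. For $\beta\ne0$ and a nonzero vector $c\ge0$, the function

$$T(x)=\frac1\beta\log\sum_jc_je^{\beta x_j} \tag{4.1}$$

is a $|\beta|$-mean, because its second derivative is $\beta$ times the variance.

**Theorem 4.2** *If $T_0:\mathbb R^k\to\mathbb R$ and $T_1,\dots,T_k:\mathbb R^n\to\mathbb R$ are $\omega$-means, then so is $T_0(T_1,\dots,T_k)$. If $T_1,\dots,T_n$ are $\omega$-means on $\mathbb R^n$ and $\theta_i\in[0,1]$, then*

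$$f_i(x)=x_i-\theta_iT_i(x)$$

*defines an $\omega$-concordant mapping with $\|f'(x)\|\le2$.*

**Proof.** Let $q=\nabla T_0$, let $p_a=\nabla T_a$, and set $t_a=p_a^Ts$. The composite function has gradient $p=\sum_aq_ap_a$ and second derivative $T_0''[t,t]+\sum_aq_aT_a''[s,s]$. The absolute value of the second derivative is at most

$$\omega\big(q^Tt^2-(q^Tt)^2\big)+\omega\sum_aq_a\big(p_a^Ts^2-t_a^2\big)=\omega\big(p^Ts^2-(p^Ts)^2\big).$$

For the second claim let $p=\nabla T_i(x)$. Row $i$ of $f'(x)$ has margin $1-\theta_i$ and absolute sum at most $2$. Moreover,

$$\Gamma_{f'(x)}(s)_i\ge\theta_i\sum_jp_j(s_i-s_j)^2\ge\theta_i\big(p^Ts^2-(p^Ts)^2\big).$$

This proves (3.1). ■

The constant does not grow with the depth of the nesting, and both signs of $\beta$ may occur. Thus Theorem 4.2 applies to the Bellman equations of entropy-regularized control problems and turn-based games, with $\omega$ the inverse temperature, whatever the discount factor.

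## 5 Global Convergence

Assume that $f$ is $\omega$-concordant. We are given $\varepsilon\in(0,\frac12]$, a point $x_0$, and positive numbers $R$ and $K$ such that

$$\|x^*-x_0\|\le R\ \text{ for some solution }x^*\text{ of (1.2)},\qquad \|f'(x)\|\le K\ \text{ if }\|x-x_0\|\le3R. \tag{5.1}$$

We first normalize the problem by replacing $f(x)$ and $\psi_i(t)$ with

$$\frac{f(x_0+Rx)-f(x_0)}{KR},\qquad\frac{\psi_i([x_0]_i+Rt)+f_i(x_0)}{KR}.$$

This transformation replaces $\omega$ by $\omega R$, and the residual $\rho_1$ of the new problem is the residual $\rho_K$ of the original problem divided by $R$. Until Theorem 5.4 we therefore assume that

$$x_0=0,\qquad f(0)=0,\qquad R=K=1 .$$

In particular, $\|f(x)\|\le3$ if $\|x\|\le3$. The parameters of the method are

$$\delta_0=\frac1{1+\omega},\qquad L=2\log\frac{384}{\varepsilon^2\delta_0},\qquad\delta_*=\frac{\varepsilon\delta_0}{6L},\qquad\lambda_0=\frac{400}{\delta_0},\qquad\lambda_*=\frac\varepsilon8 .$$

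We only consider $\delta\in[\delta_*,\delta_0]$ and $\lambda\in[\lambda_*,\lambda_0]$. Note that $L\ge14$. Since $\lambda_*\delta_*=8e^{-L/2}/L$ and $L\le e^{L/2}$, we always have

$$8e^{-L}\le\lambda\delta. \tag{5.2}$$

Let $\phi_i$ be the function $\psi_i$ with its values truncated to $[-4,4]$. Let $S(z)=1/(1+e^{-z})$, and recall that $0<S'(z)\le e^{-|z|}$ and $|S''|\le S'$. The smoothed functions are

$$g_i(t,\delta)=\int\phi_i(t-\delta z)S'(z)\,dz=\phi_i(-\infty)+\int S\Big(\frac{t-u}\delta\Big)\,d\phi_i(u).$$

For a bound-constrained problem the measure $d\phi_i$ consists of at most two atoms, so $g_i$ is a constant plus at most two logistic terms. In general we assume that these scalar functions and their derivatives can be evaluated. The method follows the zeros of the mapping with components

$$H_i(x;\lambda,\delta)=f_i(x)+g_i(x_i,\delta)+\lambda x_i .$$

Its Jacobian matrix is $f'(x)+\operatorname{diag}(d_i)$, where $d_i=\partial_tg_i(x_i,\delta)+\lambda\ge\lambda$.

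**Lemma 5.1** *The mapping $H(\cdot\,;\lambda,\delta)$ is $(1/\delta)$-concordant, and the margins of its Jacobian matrix are at least $d_i$. Moreover,*

$$|\delta\,\partial_\delta H_i|\le L\delta\,d_i,\qquad|\delta\,\partial_\delta d_i|\le2L\,d_i, \tag{5.3}$$

$$\phi_i(t-L\delta)-\lambda\delta\le g_i(t,\delta)\le\phi_i(t+L\delta)+\lambda\delta. \tag{5.4}$$

**Proof.** We drop the index $i$ and write $z=(t-u)/\delta$. Differentiation under the integral gives $\partial_tg=\delta^{-1}\int S'(z)\,d\phi$ and $|\partial_t^2g|\le\delta^{-1}\partial_tg$. Since $\omega\le1/\delta$, the first claim follows from Theorem 4.1(a).

The measure $d\phi$ has mass at most $8$, and $|z|S'(z)\le Le^{-L}$ for $|z|\ge L$. Hence (5.2) implies that

$$E:=\int|z|S'(z)\,d\phi\le L\delta\,\partial_tg+8Le^{-L}\le L\delta\,d .$$

Now $\delta\,\partial_\delta g=-\int zS'(z)\,d\phi$ and $\delta\,\partial_\delta d=-\partial_tg-\delta^{-1}\int zS''(z)\,d\phi$. These quantities are bounded in absolute value by $E$ and by $d+E/\delta$, which proves (5.3).

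Finally, $\phi(t-\delta z)\ge\phi(t-L\delta)$ for $z\le L$, while the set $z>L$ has mass at most $e^{-L}$ under the density $S'$. Thus $g\ge\phi(t-L\delta)-8e^{-L}$. The upper bound is obtained in the same way, and (5.4) follows from (5.2). ■

**Lemma 5.2** *If $H(\bar x;\lambda,\delta)=0$, then $\|\bar x\|\le2+L\delta$. If also $(\lambda,\delta)=(\lambda_*,\delta_*)$, then $\rho_1(x)\le\varepsilon$ whenever $\|x-\bar x\|\le\delta/50$.*

**Proof.** Choose $i$ with $|\bar x_i-x_i^*|=\|\bar x-x^*\|$. Suppose that $\bar x_i-x_i^*>L\delta$. Lemma 2.3 gives $f_i(\bar x)\ge f_i(x^*)$. Since $-f_i(x^*)$ belongs to $\Phi_i(x_i^*)\cap[-4,4]$, we also have $\phi_i(\bar x_i-L\delta)\ge-f_i(x^*)$. Thus (5.4) yields

$$0=H_i(\bar x;\lambda,\delta)\ge\lambda\bar x_i-\lambda\delta ,$$

so that $\bar x_i-x_i^*\le\delta+1$. The case $\bar x_i-x_i^*<-L\delta$ is symmetric. In every case $\|\bar x-x^*\|\le1+L\delta$, and the first claim follows.

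Now let $(\lambda,\delta)=(\lambda_*,\delta_*)$. Then $L\delta\le\frac1{12}$, so $x$ and $\bar x$ lie in the ball of radius $3$. By (5.4) and the equation $H_i=0$, there is a number $v_i$ with

$$\phi_i(\bar x_i-L\delta)\le v_i\le\phi_i(\bar x_i+L\delta),\qquad|f_i(\bar x)+v_i|\le3\lambda+\lambda\delta\le4\lambda .$$

Since $|v_i|\le3+4\lambda<4$, the first pair of inequalities also holds with $\psi_i$ in place of $\phi_i$. Let $u_i$ be the supremum of the points $t\in[\bar x_i-L\delta,\bar x_i+L\delta]$ with $\psi_i(t)\le v_i$. Then $v_i\in\Phi_i(u_i)$, and hence $u=(I+\Phi)^{-1}(u+v)$. The resolvent of a maximal monotone operator on $\mathbb R$ is nonexpansive, so

$$\rho_1(x)\le2\|x-u\|+\|f(x)+v\|\le2L\delta+\tfrac3{50}\delta+4\lambda\le3L\delta_*+4\lambda_*\le\varepsilon .\qquad■$$

The method first reduces $\lambda$ and then reduces $\delta$. It takes one Newton step, which may be inexact, after each reduction. We write $H^k$ for $H(\cdot\,;\lambda_k,\delta_k)$ and set

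$$\eta=\frac{\delta_0}{128\,(3+L\delta_0)} .$$

**Continuation method.** Start with $x_0=0$. Stop as soon as $(\lambda_k,\delta_k)=(\lambda_*,\delta_*)$. Otherwise set

$$(\lambda_{k+1},\delta_{k+1})=\begin{cases}\big(\max\{(1-\eta)\lambda_k,\lambda_*\},\ \delta_0\big)&\text{if }\lambda_k>\lambda_*,\\[2pt]\big(\lambda_*,\ \max\{e^{-1/(100L)}\delta_k,\delta_*\}\big)&\text{if }\lambda_k=\lambda_*,\end{cases}$$

and let $x_{k+1}=x_k+s_k$, where $s_k$ is any vector such that

$$\big\|H^{k+1}(x_k)+(H^{k+1})'(x_k)s_k\big\|\le\frac{\lambda_{k+1}\delta_{k+1}}{1000}. \tag{5.5}$$

Let $\nu_k(x)$ denote the norm of $H^k(x)$ defined by the matrix $(H^k)'(x)$.

**Lemma 5.3** *The iterates satisfy $\nu_k(x_k)\le\delta_k/100$.*

**Proof.** Since $\|H^0(0)\|\le4$, (2.1) gives $\nu_0(x_0)\le4/\lambda_0=\delta_0/100$.

Assume that the claim holds for $k$. Corollary 3.4, with constant $1/\delta_k$, gives a zero of $H^k$ within $\delta_k/50$ of $x_k$. Lemma 5.2 then shows that $\|x_k\|\le3+L\delta_k$.

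Let $d$ and $d^+$ be the vectors $(d_i)$ at $x_k$ before and after the change of parameters. We claim that

$$d\le2d^+,\qquad\big|H^{k+1}(x_k)-H^k(x_k)\big|\le\frac{\delta_k}{64}\,d^+. \tag{5.6}$$

If $\lambda$ is reduced, then $\delta_k=\delta_0$ and $\lambda_k\le2\lambda_{k+1}$. This gives the first inequality. The second holds because

$$\eta\lambda_k\|x_k\|\le2\eta(3+L\delta_0)\lambda_{k+1}=\frac{\delta_0}{64}\lambda_{k+1} .$$

If $\delta$ is reduced, then $\log\delta$ moves through an interval of length at most $1/(100L)$. By the second estimate in (5.3), $d_i\le e^{1/50}d_i^+$ throughout this interval. By the first estimate, $H_i$ changes by at most $e^{1/50}\delta_kd_i^+/100$. Thus (5.6) holds in both cases.

Lemma 2.1 and (5.6), together with $\delta_k\le e^{1/1400}\delta_{k+1}$, show that

$$\nu_{k+1}(x_k)\le2\nu_k(x_k)+\frac{\delta_k}{64}\le0.036\,\delta_{k+1}.$$

By (2.1), the residual in (5.5) has local norm at most $0.001\,\delta_{k+1}$. Hence $(H^{k+1})'(x_k)s_k$ has local norm at most $0.037\,\delta_{k+1}$. Theorem 3.3 applies with constant $1/\delta_{k+1}$, and yields

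$$\nu_{k+1}(x_{k+1})\le\big(\tfrac43(0.001)+6(0.037)^2\big)\delta_{k+1}<\frac{\delta_{k+1}}{100}.\qquad■$$

We now state the main result in terms of the original data.

**Theorem 5.4** *Let $f:\mathbb R^n\to\mathbb R^n$ be $\omega$-concordant, let $x_0$, $R$, and $K$ satisfy (5.1), and let $0<\varepsilon\le\frac12$. The continuation method returns a vector $x$ with $\rho_K(x)\le\varepsilon R$ after at most*

$$400\,L\,(L+\omega R),\qquad L=2\log\frac{384(1+\omega R)}{\varepsilon^2},$$

*iterations. Each iteration evaluates $f$ and $f'$ once, and solves one linear system whose matrix is the sum of $f'(x_k)$ and a positive diagonal matrix.*

**Proof.** Consider the normalized problem. By Lemma 5.3 and Corollary 3.4, the last iterate is within $\delta_*/50$ of a zero of $H(\cdot\,;\lambda_*,\delta_*)$. Lemma 5.2 gives the bound on the residual.

The definition of $L$ implies that

$$\log\frac{\lambda_0}{\lambda_*}=\log\frac{3200}{\varepsilon\delta_0}\le L,\qquad\log\frac{\delta_0}{\delta_*}=\log\frac{6L}\varepsilon\le L .$$

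Thus $\lambda$ is reduced at most $1+L/\eta$ times, and $\delta$ at most $1+100L^2$ times. In terms of the original data $1/\delta_0=1+\omega R$, so the total is at most

$$2+384(1+\omega R)L+228L^2\le400L(L+\omega R).\qquad■$$

For problem (1.1), the result can be expressed through the mapping $h(u,y)=(f(u)-y,\ \operatorname{diag}(y)u)$ of Moré [16]. The vectors

$$u=\max(x-f(x)/K,\,0),\qquad y=f(x)+K(u-x)$$

are nonnegative and complementary. Since $\|u-x\|\le\varepsilon R$ and both points are within $3R$ of $x_0$, we obtain $\|h(u,y)\|\le2\varepsilon KR$.

Moré's Theorem 4.5 applies to every $P_0$ Jacobian matrix, but requires a nonsingular submatrix at the limit point. Theorem 5.4 concerns a smaller class of mappings. Within this class the Jacobian matrix may be singular everywhere, the solution set may be unbounded, and the solutions may be degenerate.

## 6 Applications

A matrix $M$ with positive diagonal is an H-matrix if $\langle M\rangle$ has a nonnegative inverse. Every nonsingular M-matrix is an H-matrix. We measure the conditioning of $M$ by

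$$\kappa=2\,\big\|\langle M\rangle^{-1}\operatorname{diag}(m_{11},\dots,m_{nn})\big\|\ge2 .$$

For these matrices no bound on the solution has to be supplied.

**Corollary 6.1** *Let $f(x)=Mx+q$, where $M$ is an H-matrix with positive diagonal. Then (1.2) has a unique solution $x^*$. For any $x_0$ and any $\varepsilon\in(0,1)$, a vector $x$ with $\|x-x^*\|\le\varepsilon\|x_0-x^*\|$ can be computed by solving one linear system with the matrix $\langle M\rangle$ and*

$$O\big(\log\kappa\,\log(\kappa/\varepsilon)\big)$$

*linear systems with matrices $M+D$, where $D$ is positive diagonal. The implied constant is absolute.*

**Proof.** The form of (1.2) is preserved by positive scalings of the rows and of the variables. Scale the rows so that $M$ has unit diagonal, and compute $w=\langle M\rangle^{-1}\mathbf 1$. Then $w\ge\mathbf 1$ and $\|w\|=\kappa/2$. A second scaling replaces $M$ by $\tilde M=W^{-1}MW$, where $W=\operatorname{diag}(w)$. This matrix has unit diagonal and margins $1/w_i\ge2/\kappa$. Hence $\|\tilde M\|\le2$ and $\|I-\tilde M/2\|\le1-1/\kappa$.

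In the scaled problem, $x\mapsto(I+\Phi/2)^{-1}(x-f(x)/2)$ is therefore a contraction with constant $1-1/\kappa$. The solution exists and is unique, and

$$\tfrac12\rho_2(x)\le\|x-x^*\|\le\kappa\,\rho_2(x).$$

Given a point $x\ne x^*$, apply Theorem 5.4 from this point with $\omega=0$, $K=2$, $R=\kappa\rho_2(x)$, and tolerance $\kappa^{-2}$. This reduces $\rho_2$ by a factor of at least $\kappa$ with $O(\log^2\kappa)$ systems.

After $j$ such runs, the error in the scaled variables is at most $2\kappa^{1-j}$ times its initial value. In the original variables the factor is at most $\kappa^{2-j}$. It is enough to take $j=2+\lceil\log(1/\varepsilon)/\log\kappa\rceil$. ■

If $\kappa$ and $1/\varepsilon$ are bounded by polynomials in $n$, as in standard discretizations of obstacle problems, then Corollary 6.1 gives $O(\log^2n)$ systems. The bound of Vladu [22] is $O(n^{1/3}\log n)$ for polynomially bounded data, and it requires a symmetric M-matrix and one-sided bounds. His bound has only one logarithmic factor, and so it can be the smaller one for extremely ill-conditioned problems.

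We next consider arithmetic cost, and for this we use two results on linear systems. Let $A$ be strictly dominant, with nonpositive off-diagonal entries and $N$ nonzero entries. Let $\chi=\|A\|/\min_im_i(A)$ and $\theta\in(0,\frac12]$. There is an absolute constant $c$ with the following properties.

- A vector $s$ with $\|As-b\|\le\theta\|b\|$ can be computed, with high probability, in $O(N\log^c(n\chi/\theta))$ operations (Cohen et al. [7], with the reductions in [8]).
- If $A$ is symmetric, this can be done with the same bound on the work and with parallel depth $O(\log^c(n\chi/\theta))$ (Peng and Spielman [20]).

These papers measure errors in other norms, which changes $\theta$ by a factor polynomial in $n\chi$.

**Corollary 6.2** *Consider a bound-constrained problem with $f(x)=Mx+q$, where $M\ne0$ is dominant and has $N$ nonzero entries. Let $0<\varepsilon\le\frac12$, and let $x_0$ and $R>0$ be given, with a solution within distance $R$ of $x_0$. Then a vector $x$ with $\rho_{\|M\|}(x)\le\varepsilon R$ can be computed with an expected number*

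$$(N+n)\log^{O(1)}(2n/\varepsilon)$$

*of arithmetic operations and evaluations of exponentials and logarithms. If $M$ is symmetric, the expected parallel depth is $\log^{O(1)}(2n/\varepsilon)$.*

**Proof.** Theorem 5.4 requires $O(\log^2(1/\varepsilon))$ iterations. Apart from the linear system, an iteration consists of products with $M$ and componentwise operations.

In the normalized problem, the matrix $A$ of each system has margins at least $\lambda_*$ and norm at most $1+\lambda_0+2/\delta_*$. The right side $b$ has norm $O(L)$ because $\|x_k\|\le3+L$. Hence (5.5) can be satisfied with $\chi$ and $1/\theta$ polynomial in $1/\varepsilon$.

To remove positive off-diagonal entries, write $A=Z+P$, where $P$ consists of these entries, and solve

$$\begin{pmatrix}Z&-P\\-P&Z\end{pmatrix}\begin{pmatrix}s'\\s''\end{pmatrix}=\begin{pmatrix}b\\-b\end{pmatrix}.$$

This matrix has the same margins and norm as $A$, and it is symmetric if $A$ is symmetric. The residual of $s=(s'-s'')/2$ in $As=b$ is no larger than the residual of this system. Since (5.5) can be checked, a failed call to the solver can be repeated. ■

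Corollary 6.2 applies to optimal stopping problems and to stopping games on finite Markov chains, where $M=I-Q$ with $Q$ substochastic. We know of no earlier nearly linear bound for nonsymmetric problems. For graph Laplacians with nonnegativity constraints, Chen, Peng, and Wang [5] obtained nearly linear sequential time with graph sparsifiers, and Vladu [22] obtained depth $n^{1/3}$ and work $n^{1/3}N$, up to logarithmic factors. Corollary 6.2 attains nearly linear work and polylogarithmic depth together.

Our last application is nonlinear. Consider an exchange economy with one unit of each of $n$ goods. Agent $a$ has a nonzero endowment $w_a\ge0$, and CES preferences with nonzero weights $\alpha_a\ge0$ and a common elasticity of substitution $\sigma>1$. Each good has positive weight for some agent. At prices $p>0$ the demand for good $j$ is

$$\xi_j(p)=\sum_a\frac{(w_a^Tp)\,\alpha_{aj}\,p_j^{-\sigma}}{\sum_k\alpha_{ak}\,p_k^{1-\sigma}} .$$

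**Corollary 6.3** *Assume that $\xi(p^*)=\mathbf 1$ for some $p^*>0$ with $\|\log p^*\|\le R$, where $R\ge1$ is given. For $\theta\in(0,1]$, prices $p$ with $\|\log\xi(p)\|\le\theta$ can be computed by solving*

$$O\Big(\big(\sigma R+\log(1/\theta)\big)\log(2\sigma R/\theta)\Big)$$

*linear systems. The implied constant is absolute.*

**Proof.** Let $x=\log p$ and $f(x)=-\sigma^{-1}\log\xi(p)$. The functions

$$I_a(x)=\log\sum_kw_{ak}e^{x_k},\qquad C_a(x)=\frac1{1-\sigma}\log\sum_k\alpha_{ak}e^{(1-\sigma)x_k}$$

are of the form (4.1) with $|\beta|\le\sigma$, and

$$f_j(x)=x_j-\frac1\sigma\log\sum_a\alpha_{aj}\exp\Big(\sigma\Big[\tfrac1\sigma I_a(x)+\big(1-\tfrac1\sigma\big)C_a(x)\Big]\Big).$$

Theorem 4.2 shows that $f$ is $\sigma$-concordant with $\|f'\|\le2$. Apply Theorem 5.4 with $\psi=0$, $x_0=0$, $K=2$, and $\varepsilon=\theta/(2\sigma R)$. ■

The bound does not involve the number of goods or agents. Note that $f'(x)$ is singular at every point, because demand is homogeneous of degree zero.

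Our analysis has limitations. The mapping $f$ must be defined outside the feasible set, and the constants were chosen for ease of proof rather than for computation. We have also not proved a matching lower bound. In particular, we do not know whether $O(\log(1/\varepsilon))$ linear systems suffice for every dominant linear problem.
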